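# A Short Proof of the Subgradient Formula for the Spectral Abscissa at a Derogatory, Defective Matrix of Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral abscissa $\alpha(X)$ of a complex square matrix $X$ is the largest real part of an eigenvalue of $X$. Burke and Overton determined its subgradients when the eigenvalues attaining this maximum are all nonderogatory or all nondefective. Grundel and Overton settled the smallest remaining example, the nilpotent $3\times3$ Jordan matrix with blocks of sizes two and one, by examining nine Jordan structures for nearby matrices. We give a short proof of their theorem that starts from the definition of a subgradient and needs no classification of nearby matrices. The idea is to split off a simple eigenvalue of the subgradient. Necessity then follows by perturbing one matrix entry, and sufficiency from one scalar inequality and a density argument. Their formula for the horizon subgradients at the same matrix follows as a corollary.

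**Keywords** Spectral abscissa · Subgradient · Derogatory eigenvalue · Commuting matrices · Variational analysis

## 1 Introduction

For $X\in\mathbb C^{n\times n}$ with spectrum $\sigma(X)$, the *spectral abscissa*

$$\alpha(X)=\max\{\operatorname{Re}\lambda:\lambda\in\sigma(X)\}$$

is the largest exponential growth rate of a solution of $\dot u=Xu$. It is continuous, but for $n\ge2$ it is neither convex nor locally Lipschitz. An eigenvalue is called *active* if it attains the maximum, *derogatory* if it has more than one Jordan block, and *defective* if it has a Jordan block of size greater than one.

Burke and Overton [2] found the regular subgradients of $\alpha$ at every matrix. They also found all subgradients when no active eigenvalue is derogatory, and when none is defective. Burke and Eaton [1] extended parts of this theory to other spectral max functions. Grundel and Overton [3] found all subgradients at the smallest matrix $J$ with an eigenvalue that is both derogatory and defective.

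The proof in [3] is the only earlier one we know. For necessity, it sorts sequences converging to $J$ into nine Jordan structures, several with further subcases, and applies the description of regular subgradients in [2, Theorem 7.2]. For sufficiency, it constructs two explicit families of similarity transformations.

We prove the same theorem by working with the eigenvalues of the subgradient, which have the form $a,a,1-2a$. If $a\ne\frac13$, the last of these is simple. Its eigenvector persists under perturbation and makes the approximating matrices block triangular, whatever their Jordan structure. What remains is a question about the roots of a quadratic. If $a=\frac13$, there is no further necessary condition to prove, and sufficiency follows by taking limits. No theorem of [2] or [3] is assumed. Beyond elementary matrix algebra, we use only the continuity of eigenvalues and the simultaneous triangularizability of two commuting complex matrices.

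Section 2 gives the definitions and proves the one known lemma that we need. Section 3 states the theorem and introduces a normal form. The two inclusions occupy Sections 4 and 5. Horizon subgradients are treated in Section 6, and Section 7 comments on the method.

## 2 Definitions and Known Results

We use the definitions of [4, Chapter 8], with the real inner product $\langle Y,H\rangle=\operatorname{Re}\operatorname{tr}Y^*H$. A matrix $Y$ is a *regular subgradient* of $\alpha$ at $X$, written $Y\in\hat\partial\alpha(X)$, if

$$\alpha(X+H)\ge\alpha(X)+\operatorname{Re}\operatorname{tr}Y^*H+o(\|H\|)\qquad\text{as }H\to0.\tag{1}$$

Consider sequences $X_k\to X$ and $Y_k\in\hat\partial\alpha(X_k)$. The possible limits of $Y_k$ form the set $\partial\alpha(X)$ of *subgradients*. The possible limits of $s_kY_k$, where $s_k>0$ and $s_k\to0$, form, together with $0$, the set $\partial^\infty\alpha(X)$ of *horizon subgradients*.

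It is convenient to work with $Z=Y^*$, so we put

$$\hat D(X)=\{Y^*:Y\in\hat\partial\alpha(X)\},\qquad D(X)=\{Y^*:Y\in\partial\alpha(X)\}.$$

Three properties follow directly from the definitions.

**(P1)** The sets $\partial\alpha(X)$ and $D(X)$ are closed, by a diagonal sequence argument.

**(P2)** For nonsingular $S$, we have $Z\in\hat D(X)$ if and only if $S^{-1}ZS\in\hat D(S^{-1}XS)$, and likewise for $D$. Indeed, both $\alpha$ and the trace are invariant under similarity.

**(P3)** Let $Z\in\hat D(X)$. If a curve $X(t)=X+tH+o(t)$ satisfies $\alpha(X(t))\le\alpha(X)+\kappa t$ for small $t>0$, then $\operatorname{Re}\operatorname{tr}ZH\le\kappa$. To see this, substitute the curve in (1), divide by $t$, and let $t\downarrow0$.

The next lemma is due to Burke and Overton. We include a proof, based like their treatment on similarity invariance and triangular form.

**Lemma 1** [2, Theorem 2.1 and Corollary 8.1] *Every $Z\in D(X)$ commutes with $X$, and its eigenvalues are nonnegative real numbers with sum one.*

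*Proof* Both conclusions pass to limits, so we may assume that $Z\in\hat D(X)$. For any matrix $K$, the function $\alpha$ is constant along $e^{-tK}Xe^{tK}$. Hence (P3) gives

$$0\ge\operatorname{Re}\operatorname{tr}Z(XK-KX)=\operatorname{Re}\operatorname{tr}(ZX-XZ)K.$$

Taking $K=(ZX-XZ)^*$ shows that $ZX=XZ$.

By (P2) we may now assume that $X$ and $Z$ are both upper triangular. Let $\theta_1,\dots,\theta_n$ be the diagonal entries of $Z$. Applying (P3) to $X+t\operatorname{diag}(h_1,\dots,h_n)$ gives

$$\operatorname{Re}\sum_j\theta_jh_j\le\max_j\operatorname{Re}h_j\qquad\text{for all }h\in\mathbb C^n.$$

Taking one $h_j$ in $\{-1,i,-i\}$ and the others zero shows that $\theta_j$ is real and nonnegative. Taking $h=\pm(1,\dots,1)$ shows that $\sum_j\theta_j=1$. $\square$

## 3 Main Result

From now on $n=3$. Let $e_1,e_2,e_3$ be the standard basis, let $E_{jl}=e_je_l^T$, and set

$$J=\begin{pmatrix}0&1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad Y(a,b,c,d)=\begin{pmatrix}a&0&0\\b&a&c\\d&0&1-2a\end{pmatrix}.$$

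**Theorem 1** (Grundel and Overton [3, Theorem 5]) *Let $\gamma(J)$ be the set of matrices $Y(a,b,c,d)$, with $a\in[0,\frac12]$ and $b,c,d\in\mathbb C$, such that either $a=\frac13$, or $a\neq\frac13$ and*

$$\operatorname{Re}\Big(b-\frac{cd}{1-3a}\Big)\ge0.\tag{2}$$

*Then $\partial\alpha(J)=\gamma(J)$.*

The expression in (2) arises when $c$ and $d$ are eliminated by a change of basis that fixes $J$. Define

$$W(a,w)=\begin{pmatrix}a&w&0\\0&a&0\\0&0&1-2a\end{pmatrix}.$$

**Lemma 2** *Let $a\ne\frac13$ be real, let $b,c,d\in\mathbb C$, and put $w=\bar b-\bar c\bar d/(1-3a)$. Then $Y(a,b,c,d)\in\partial\alpha(J)$ if and only if $W(a,w)\in D(J)$.*

*Proof* Let

$$Z=Y(a,b,c,d)^*=\begin{pmatrix}a&\bar b&\bar d\\0&a&0\\0&\bar c&1-2a\end{pmatrix},\qquad P=\begin{pmatrix}1&0&\frac{\bar d}{1-3a}\\0&1&0\\0&\frac{-\bar c}{1-3a}&1\end{pmatrix}.$$

Then $\det P=1$, and multiplication gives $JP=PJ$ and $ZP=PW(a,w)$. Now apply (P2). $\square$

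In this notation, condition (2) reads $\operatorname{Re}w\ge0$. In both inclusions this sign comes from the identity

$$\zeta^2+|\zeta|^2=2\zeta\operatorname{Re}\zeta,\qquad\zeta\in\mathbb C.\tag{3}$$

## 4 Proof That $\partial\alpha(J)\subset\gamma(J)$

Let $Y\in\partial\alpha(J)$. By Lemma 1, $Y^*J=JY^*$. Comparing entries gives

$$Y=\begin{pmatrix}a&0&0\\b&a&c\\d&0&f\end{pmatrix},\tag{4}$$

a matrix with eigenvalues $a,a,f$. By Lemma 1 again, $a\in[0,\frac12]$ and $f=1-2a$. If $a=\frac13$, we are done. Otherwise Lemma 2 gives $W=W(a,w)\in D(J)$, and we must show that $\operatorname{Re}w\ge0$.

**Splitting off an eigenvector.** Choose $X_k\to J$ and $Z_k\to W$ with $Z_k\in\hat D(X_k)$. The eigenvalue $1-2a$ of $W$ is simple, with eigenvector $e_3$. So for large $k$, the matrix $Z_k$ has a simple eigenvalue tending to $1-2a$. Corresponding unit eigenvectors can accumulate only at unimodular multiples of $e_3$. Dividing them by their third coordinates, we obtain eigenvectors $v_k\to e_3$.

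Since $X_k$ commutes with $Z_k$, it preserves the eigenspace $\mathbb Cv_k$. The matrices $S_k=(e_1\ e_2\ v_k)$ tend to $I$, so by (P2) we may replace $X_k$ and $Z_k$ with $S_k^{-1}X_kS_k$ and $S_k^{-1}Z_kS_k$, keeping the same limits. We then have

$$X_k=\begin{pmatrix}p_k&q_k&0\\r_k&u_k&0\\ *&*&\lambda_k\end{pmatrix},\qquad q_k\to1.$$

**Perturbing one entry.** Fix a large $k$. For $t\ge0$, the eigenvalues of $X_k-(t/q_k)E_{21}$ are $\lambda_k$ and $\frac12(p_k+u_k)\pm\zeta(t)$, where

$$\zeta(t)^2=\delta-t,\qquad\delta=\tfrac14(p_k-u_k)^2+q_kr_k.$$

Taking real parts in (3) and using the triangle inequality, we get

$$2(\operatorname{Re}\zeta(t))^2=\operatorname{Re}\delta-t+|\delta-t|\le\operatorname{Re}\delta+|\delta|=2(\operatorname{Re}\zeta(0))^2.$$

Therefore $\alpha(X_k-(t/q_k)E_{21})\le\alpha(X_k)$. By (P3),

$$\operatorname{Re}\frac{(Z_k)_{12}}{q_k}\ge0.$$

Letting $k\to\infty$ gives $\operatorname{Re}w\ge0$, as required.

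## 5 Proof That $\partial\alpha(J)\supset\gamma(J)$

**The case $a\ne\frac13$.** By Lemma 2, it is enough to show that $W=W(a,w)\in D(J)$ whenever $0\le a\le\frac12$ and $\operatorname{Re}w\ge0$. By (P1) we may assume that $a>0$. We will show that

$$W\in\hat D(X_t)\quad\text{for every }t>0,\qquad\text{where }X_t=J+itE_{33}.\tag{5}$$

Since $X_t\to J$ as $t\downarrow0$, this suffices. Up to a scalar shift, the matrices $X_t$ are the Jordan forms used in [3, equation (13)], and (5) is a special case of [2, Theorem 7.2]. Here is a direct proof.

Fix $t>0$ and let $H=(h_{jl})\to0$. The implied constants below may depend on $t$ and $w$. Write the eigenvalues of $X_t+H$ as $\lambda$ and $m\pm\zeta$, where $\lambda\to it$, $m\to0$, $\zeta\to0$ and $\operatorname{Re}\zeta\ge0$.

In the expansion of $\det(zI-X_t-H)$, each term that avoids the $(3,3)$ entry has two entries of $H$ as factors. Thus, uniformly for bounded $z$,

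$$(z-\lambda)\big((z-m)^2-\zeta^2\big)=(z-it-h_{33})\big(z^2-(h_{11}+h_{22})z-h_{21}\big)+O(\|H\|^2).\tag{6}$$

At $z=\lambda$, the left side vanishes and the quadratic factor on the right tends to $-t^2\ne0$. This gives the first of the following estimates, and the trace of $X_t+H$ then gives the second:

$$\lambda=it+h_{33}+O(\|H\|^2),\qquad2m=h_{11}+h_{22}+O(\|H\|^2).$$

Setting $z=0$ in (6) now yields $\lambda(\zeta^2-m^2)=\lambda h_{21}+O(\|H\|^2)$, so that $\zeta^2=h_{21}+O(\|H\|^2)$. Consequently

$$\begin{aligned}\operatorname{tr}WH&=a(h_{11}+h_{22})+wh_{21}+(1-2a)h_{33}\\&=2am+w\zeta^2+(1-2a)(\lambda-it)+O(\|H\|^2).\end{aligned}\tag{7}$$

For small $H$ we have $|w\zeta|\le a$. Then (3) and $\operatorname{Re}w\ge0$ imply

$$\operatorname{Re}(w\zeta^2)=2\operatorname{Re}(w\zeta)\operatorname{Re}\zeta-|\zeta|^2\operatorname{Re}w\le2a\operatorname{Re}\zeta.$$

Taking real parts in (7), we conclude that

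$$\begin{aligned}\operatorname{Re}\operatorname{tr}WH&\le2a\operatorname{Re}(m+\zeta)+(1-2a)\operatorname{Re}\lambda+O(\|H\|^2)\\&\le\alpha(X_t+H)+O(\|H\|^2),\end{aligned}$$

because a convex combination of real parts of eigenvalues is at most their maximum. As $\alpha(X_t)=0$, this proves (5).

**The case $a=\frac13$.** Let $b,c,d\in\mathbb C$, and suppose first that $\operatorname{Re}(cd)\ne0$. Let the real number $a'$ tend to $\frac13$ from the side on which $(1-3a')\operatorname{Re}(cd)<0$. Then

$$\operatorname{Re}\Big(b-\frac{cd}{1-3a'}\Big)\to+\infty.$$

By the previous case, $Y(a',b,c,d)\in\partial\alpha(J)$ once $a'$ is close enough to $\frac13$. Hence $Y(\frac13,b,c,d)\in\partial\alpha(J)$ by (P1). The pairs $(c,d)$ with $\operatorname{Re}(cd)\ne0$ are dense in $\mathbb C^2$, so a second use of (P1) removes this restriction.

Together with Section 4, this proves Theorem 1. $\square$

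## 6 Horizon Subgradients

The horizon subgradients at $J$ can be read off from Theorem 1 without constructing any further explicit sequences.

**Theorem 2** (Grundel and Overton [3, Theorem 6])

$$\partial^\infty\alpha(J)=\left\{\begin{pmatrix}0&0&0\\b&0&c\\d&0&0\end{pmatrix}:b,c,d\in\mathbb C\right\}.$$

*Proof* Suppose that $s_kY_k\to Y$, where $Y_k\in\hat\partial\alpha(X_k)$, $X_k\to J$ and $0<s_k\to0$. By Lemma 1, $s_kY_k^*$ commutes with $X_k$ and has its eigenvalues in $[0,s_k]$. Hence $Y^*$ commutes with $J$ and is nilpotent. So $Y$ has the form (4) with $a=f=0$.

Conversely, let $Y$ have this form. By Theorem 1, $\frac13I+kY\in\partial\alpha(J)$ for every positive integer $k$. We can therefore choose $X_k$ and $Y_k\in\hat\partial\alpha(X_k)$ with $\|X_k-J\|\le1/k$ and $\|Y_k-\frac13I-kY\|\le1$. Then $Y_k/k\to Y$, so $Y\in\partial^\infty\alpha(J)$. $\square$

## 7 Concluding Remarks

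The proof accounts for both parts of the formula of Grundel and Overton. Condition (2) is the sign condition of [2] for a single Jordan block of size two, written in a basis that block diagonalizes the subgradient. No condition remains at $a=\frac13$ because every $Y(\frac13,b,c,d)$ is a limit of matrices satisfying (2).

Splitting along the spectrum of a subgradient is possible in any dimension, but it says nothing about a subgradient whose eigenvalues all coincide. At $J$ such subgradients are limits of the others. We have not determined whether this remains true for larger derogatory, defective matrices.
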